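# Rolling Response Pools Attain the Generation–Alignment Frontier for Bounded Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Test-time alignment generates many responses and serves one. When a prompt recurs, the responses that one user passes over may suit the next. We ask how much alignment $k$ generations per request can buy if unserved responses stay in a shared pool, generation precedes the revelation of each preference, and no generation is served twice. We answer this question exactly for scores of range $B$ and i.i.d. preferences from an arbitrary unknown population. The best long-run value of the KL-regularized objective is a partial entropic optimal transport value $V(k)$. Its only constraint is that the *population average* of the served policies be at most $k$ times the proposal. Our algorithm, PoolAuction, approaches this frontier. With expected pool size at most $M+1$, it comes within $B\Gamma/M$ of every feasible family of policies whose average second-moment coverage is $\Gamma$. The bound involves no dimension or covering number, and it is tight up to a constant in the worst case when regularization is weak or absent. If the proposal is the population average of the optimal policies, one generation per request asymptotically suffices for arbitrarily small average regret against those policies. Without regularization, the algorithm is best-of-$n$ with a bonus for age.

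## 1 Introduction

Best-of-$n$ sampling, rejection sampling and importance resampling align a fixed language model by choosing among its outputs. Their cost is governed by coverage: competing with a policy whose density ratio has second moment $\Gamma$ requires a number of candidates that grows with $\Gamma$ (Block & Polyanskiy, 2023; Huang et al., 2025). All but one of these candidates are thrown away.

Anonymous (2026) propose to amortize this cost with a response pool that is generated before the preference is known. They show that $\widetilde O(\Gamma_2\epsilon^{-2})$ responses, where $\Gamma_2$ is a worst-case second moment, can be reweighted to match finitely many expectations of every optimal policy in a family of controlled metric entropy. Their pool is frozen, so a long-running service returns the same responses again and again. Their guarantee also does not concern the KL-regularized objective that defines the optimal policies.

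We study that objective for the service as a whole. Each request consumes one stored response, the pool is replenished between requests, and the KL penalty is charged conditionally on everything served so far. The question is then: *what is the best alignment attainable with $k$ generations per request, and how large a pool does it take?*

There are two difficulties. First, selection biases the pool. Responses that everyone dislikes accumulate, and recycling the losers of best-of-$n$ can lose almost all of the attainable value at every pool size (Section 4.1). Second, the usual remedy is to keep a queue and a price for each type of item. Here no response or preference need ever repeat, and there is no metric by which to group them.

Our solution gives each response a price that falls with its age. The unserved responses then form a Poisson process above a random function on the response space. A request changes this function by exactly one proximal step on the dual of an optimal transport problem. A finite pool therefore carries out an infinite-dimensional optimization with no discretization error, and the loss per step is the second moment of the comparator times the step size.

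Our contributions are as follows. They concern one recurring prompt and scores of range $B$, and requests are i.i.d. unless stated otherwise.

- **The frontier.** The optimal long-run value with $k$ generations per request is the transport value $V(k)$ of Eq. (3). This holds for every $k\ge1$ and every KL weight $\beta\ge0$ (Corollary 3).
- **An algorithm.** PoolAuction loses at most $B\Gamma/M$ against every feasible comparator with average coverage $\Gamma$. Over $T$ requests it uses at most $kT+2M+2\sqrt T$ generations and a pool of at most $M+1$ responses, both in expectation (Theorem 2). It needs neither the population nor any partition function.
- **Further guarantees.** The method tolerates mean-square error in the scores (Corollary 5). It handles adaptive requests, against comparators of bounded burstiness (Theorem 6). For $k=1$ and $0<\beta\le B$, importance resampling with an age factor achieves the same loss up to a logarithm (Theorem 7).
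- **Lower bounds.** A loss of order $B\Gamma/M$ is unavoidable in the worst case when $\beta$ is at most a small multiple of $B/\log M$, even with unlimited generation (Theorem 8).

The proofs are in the appendices.

## 2 Related Work

**Test-time alignment.** The protocol of generating before the preference is revealed is due to Anonymous (2026). Their guarantee holds with high probability, uniformly over preferences, and permits unbounded scores and unlimited reuse. Ours concerns the average objective and forbids reuse, so neither implies the other. Soft best-of-$n$ (Verdun et al., 2025) and the $\chi^2$-regularized method of Huang et al. (2025) treat each request separately. With root-mean-square reward error $\sigma$, the latter attains the optimal regret $O(\sigma\sqrt\Gamma)$ from $\widetilde O(B\sqrt\Gamma/\sigma)$ fresh generations per request. We borrow its use of a $\chi^2$ penalty against reward error. Jiang et al. (2026) amortize generation over a batch with a prescribed law on finitely many attributes. They use a counting bound like the one behind Proposition 1.

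**Dynamic matching.** Kanoria (2021) analyzes a replenished inventory when supply and demand are both uniform on a cube. Chen et al. (2023) allow different distributions, simulate future demand, and solve an assignment problem at each arrival. Ashlagi et al. (2022) show that waiting times act as prices following stochastic gradient descent, with one queue per item type. Quadratic drift arguments and delay-based priorities are standard in network control (Neely, 2010; 2013). The idea of using age as a price comes from this literature. To our knowledge, it contains no guarantee for arbitrary types on both sides that depends only on the second moment of the comparator.

**Poisson selection and stochastic transport.** Sampling by a race among Poisson points appears in Maddison (2016) and Li & El Gamal (2018). That the remaining points are again Poisson underlies the soft local times of Popov & Teixeira (2015). Those constructions sample prescribed laws, whereas our served laws must adapt to an unknown supply constraint. Proximal online updates are studied by Kulis & Bartlett (2010), and stochastic dual methods for transport by Genevay et al. (2016). The recursion in Appendix D has the form of online Sinkhorn (Mensch & Peyré, 2020).

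## 3 Problem Formulation

### 3.1 Preference-Conditioned Objective

We fix a prompt and omit it from the notation. The response space $\mathcal Y$ and the preference space $\Theta$ are standard Borel spaces. Given a reference policy $\pi_0$, a weight $\beta\ge0$ and jointly measurable scores $s_\theta(y)$, the objective is

$$J_\theta(\pi)=\mathbb E_\pi[s_\theta]-\beta D_{\rm KL}(\pi\|\pi_0).$$

For $\beta>0$ its maximizer is $\pi^\star_\theta\propto e^{s_\theta/\beta}\pi_0$. Terms multiplied by $\beta$ are omitted when $\beta=0$.

Responses are generated from a proposal $q$ equivalent to $\pi_0$. We identify a policy with its density $p$ with respect to $q$. Write $\langle f,f'\rangle=\mathbb E_q[ff']$, $\langle f\rangle=\mathbb E_q[f]$ and $\|f\|^2=\langle f,f\rangle$. In terms of the effective score $r_\theta=s_\theta+\beta\log(d\pi_0/dq)$,

$$J_\theta(p)=\langle r_\theta,p\rangle-\beta\langle p\log p\rangle. \tag{1}$$

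**Standing assumption.** Each $r_\theta$ can be evaluated, and $\operatorname{osc}r_\theta:=\sup r_\theta-\inf r_\theta\le B$ for a known $B>0$.

For $q=\pi_0$ this bounds the range of the scores. Adding a constant to $r_\theta$ changes neither our algorithms nor any regret, so we normalize $0\le r_\theta\le B$.

### 3.2 Rolling Pool Protocol

A *server* starts with an empty pool. Before request $t$, it may add independent draws from $q$ and discard stored responses, adaptively. Then $\theta_t$ is revealed, and the server removes one stored response $Y_t$ and serves it. Except in Theorem 6, $\theta_t$ is drawn from a population $\mu$, independently of the past.

Let $H_t=(\theta_1,Y_1,\dots,\theta_{t-1},Y_{t-1},\theta_t)$, and let $\widehat\pi_t$ be the law of $Y_t$ given $H_t$. The server's value is

$$\mathrm{Val}_T=\frac1T\sum_{t=1}^T\mathbb E\,J_{\theta_t}(\widehat\pi_t). \tag{2}$$

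By the chain rule, the KL terms sum to the divergence of the whole transcript from one with independent responses from $\pi_0$. Thus Eq. (2) also charges for dependence between served responses.

We track two costs. The first is $G_T$, the expected number of generations up to request $T$. The second is the pool size $S_t$ when $\theta_t$ arrives. The *mean pool size* is $T^{-1}\sum_t\mathbb ES_t$.

### 3.3 Load and Coverage

A *plan* is a jointly measurable family $p=(p_\theta)$ of densities. Its value, load and coverage are

$$J(p)=\mathbb E_\mu J_\theta(p_\theta),\qquad L(p)=\operatorname*{ess\,sup}_y\mathbb E_\mu\, p_\theta(y),\qquad \Gamma(p)=\mathbb E_\mu\|p_\theta\|^2.$$

For the plan $p^\star$ of optimal policies, $\Gamma(p^\star)$ is at most the worst-case coefficient $\Gamma_2$ of Anonymous (2026). For $k\ge1$, define

$$V(k)=\sup\{J(p):L(p)\le k\}. \tag{3}$$

At $k=1$ this is entropic optimal transport between $\mu$ and $q$. For $k>1$, only part of the supply $kq$ is transported.

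**Proposition 1 (Limit imposed by the budget).** *For every server with $G_T<\infty$ and mean pool size $m$, there is a plan $p$ with*

$$J(p)\ge\mathrm{Val}_T,\qquad L(p)\le G_T/T,\qquad \Gamma(p)\le m\,G_T/T.$$

*In particular, $\mathrm{Val}_T\le V(G_T/T)$.*

Choosing among $k$ fresh draws forces $p_\theta\le k$ for *each* preference, whereas Eq. (3) constrains only the average.

The difference can be large. In the *$N$-label instance*, $q=\pi_0$ and $\mu$ are uniform on $[N]$, $\beta=0$, and $s_\theta(y)=B\mathbf 1\{y=\theta\}$. This is the disjoint-target case of Anonymous (2026, Proposition 1). Choosing among $k$ fresh draws earns at most $Bk/N$, while $V(1)=B$.

## 4 PoolAuction: Test-Time Alignment from a Rolling Pool

### 4.1 Selection with an Age Bonus

The obvious rule serves the highest-scoring stored response and replaces it with one new draw. To see that it fails, take $\beta=0$, $q(0)=1/2$, $q(j)=1/(2N)$ for $j\in[N]$, and $\theta$ uniform on $[N]$. Let the score be $1$ at $y=\theta$, $0$ at $y=0$, and $1/N$ elsewhere.

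Here $V(1)\ge1/2$. Under the obvious rule, the number of nonzero labels left after serving never increases. While positive, it falls whenever the new draw is $0$. Eventually each request receives just the score of the newest draw, so the long-run value is at most $1/N$ at every pool size.

We therefore favor old responses. Fix $M\ge1$ and put $\eta=B/M$. Let $x_1<x_2<\cdots$ be a Poisson process of rate $1/\eta$ on $(0,\infty)$. Index $i$ carries an independent response $X_i\sim q$, generated only when needed. Its *price* at request $t$ is

$$x_{t,i}=x_i-\eta k(t-1).$$

An index is *live* if it is unserved and has positive price. Without regularization, we serve the live index that maximizes $r_{\theta_t}(X_i)-x_{t,i}$.

### 4.2 Regularization through a Price Floor

Let $\alpha\ge0$ be an optional robustness parameter, with default value $0$, and put $a=2\alpha/\eta$. Define

$$g(h)=(1+a)h+\beta\log h\quad(h>0),\qquad D=g^{-1}.$$

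If $\beta=0$, set $g(0)=0$ and $D(z)=0$ for $z\le0$. In both cases $D:\mathbb R\to[0,\infty)$ is continuous and nondecreasing.

The algorithm maintains a *floor* $\lambda_t:\mathcal Y\to[0,\infty)$, starting from $\lambda_1=0$. Every live index has $x_{t,i}>\lambda_t(X_i)$ (Lemma 11), and it bids

$$r_{\theta_t}(X_i)-\lambda_t(X_i)-g\big(x_{t,i}-\lambda_t(X_i)\big). \tag{4}$$

If the highest bid is $u_t$, the floor is updated by

$$\Delta_t=D(r_{\theta_t}-\lambda_t-u_t),\qquad \lambda_{t+1}=(\lambda_t+\Delta_t-\eta k)_+. \tag{5}$$

### 4.3 The PoolAuction Procedure

> **Algorithm 1: PoolAuction**
>
> **Require:** proposal $q$, effective scores, and parameters $\beta,B,k,M,\alpha$.
>
> For $t=1,2,\dots$:
>
> *Before the preference is revealed*
>
> 1. Discard stored responses whose price is not positive.
> 2. Generate $X_i$, if not yet generated, for every live index whose price is within $B$ of the lowest live price.
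>
> *After $\theta_t$ is revealed*
>
> 3. Serve and remove the stored response with the highest bid in Eq. (4).
> 4. Record $(\theta_t,u_t)$, which determines $\lambda_{t+1}$ through Eq. (5).

For $\alpha=\beta=0$ the floor cancels from Eq. (4), and no record is needed. Otherwise each stored response carries the number $\lambda_t(X_i)$, and a new response obtains it by replaying Eq. (5) on the record. Replay costs score evaluations but no generations.

Restarting every $T_0$ requests caps the record at $T_0$ entries. Theorem 2 shows that this preserves the value guarantee and uses at most $k+2M/T_0+2/\sqrt{T_0}$ generations per request over each full period.

### 4.4 A Softmax Variant

For $k=1$ and $\beta>0$ there is a rule with no record and no discards. Draw the levels $x_i$ from a Poisson process on $\mathbb R$ with intensity $\eta^{-1}\exp(-e^{-x/\beta})\,dx$. Serve an unserved index with probability proportional to

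$$e^{r_{\theta_t}(X_i)/\beta}\cdot e^{-x_i/\beta}. \tag{6}$$

The first factor is the ordinary importance weight. The second favors early indices.

To implement the rule, draw independent standard Gumbel variables $\gamma_{t,i}$ before each request, and give unserved index $i$ the key $\kappa_{t,i}=\beta\gamma_{t,i}-x_i$. Generate any missing responses among the finitely many whose keys are within $B$ of the largest. Then serve the maximizer of $\kappa_{t,i}+r_{\theta_t}(X_i)$. It is necessarily among those responses, and its law is given by Eq. (6).

## 5 Theoretical Guarantees

### 5.1 The Frontier and the Pool Size

Write $\widehat\Gamma_T=T^{-1}\sum_t\mathbb E\|d\widehat\pi_t/dq\|^2$ for the coverage of the served policies.

**Theorem 2 (Guarantee for PoolAuction).** *Let $k,M\ge1$ and $\alpha,\beta\ge0$. Suppose the effective scores have range at most $B$ and requests are i.i.d. For every $T\ge1$ and every plan $p$ with $L(p)\le k$,*

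$$\mathrm{Val}_T-\alpha\widehat\Gamma_T\ \ge\ J(p)-\Big(\frac BM+2\alpha\Big)\Gamma(p). \tag{7}$$

*Each $S_t$ is stochastically dominated by $1+\mathrm{Poisson}(M)$, and*

$$G_T\le kT+2M+2\sqrt T. \tag{8}$$

**Corollary 3 (Optimal value and sufficient pool size).** *In the setting of Theorem 2, take $\alpha=0$.*

1. *Among servers with $\limsup_T G_T/T\le k$, the supremum of $\limsup_T\mathrm{Val}_T$ is $V(k)$. PoolAuction approaches it as $M\to\infty$.*
2. *If $M\ge B\Gamma/\epsilon$, PoolAuction loses at most $\epsilon$ against every plan with load at most $k$ and coverage at most $\Gamma$.*
3. *PoolAuction loses at most $Bkm/M$ against every server with $G_T\le kT$ and mean pool size at most $m$, including servers that know $\mu$.*

**Corollary 4 (One generation per request).** *In the same setting, suppose $\beta>0$ and $k\ge L(p^\star)$. Then*

$$\frac1T\sum_{t=1}^T\mathbb E\,D_{\rm KL}(\widehat\pi_t\|\pi^\star_{\theta_t})\le\frac{B\,\Gamma(p^\star)}{\beta M}.$$

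*If $\operatorname{osc}s_\theta\le B_0$ for all $\theta$ and the proposal is $q=\mathbb E_\mu\pi^\star_\theta$, this applies with $k=1$ and $B=2B_0$.*

The last statement assumes that this population-level model can be sampled and its likelihood ratio evaluated. For that proposal, $\Gamma(p^\star)-1$ is the $\chi^2$-information between a preference and its ideal response. It measures how much users differ from one another, whatever their common distance from $\pi_0$.

### 5.2 Inexact Scores, Adaptive Requests and Softmax Serving

**Corollary 5 (Inexact scores).** *Suppose the true scores $s^\circ_\theta$ satisfy $\mathbb E_\mu\|s_\theta-s^\circ_\theta\|^2\le\sigma^2$, with $\sigma>0$. In the setting of Theorem 2, run PoolAuction on $s_\theta$ with $\alpha=\sigma/\sqrt{8\Gamma}$. Under the true scores, it loses at most*

$$(1+\sqrt2)\,\sigma\sqrt\Gamma+B\Gamma/M$$

*against every plan with load at most $k$ and coverage at most $\Gamma$.*

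Taking $M$ of order $B\sqrt\Gamma/\sigma$ gives the regret rate of Huang et al. (2025). For comparators of load at most $k$, their number of generations per request becomes our pool size, and the generation rate falls to $k$.

**Theorem 6 (Adaptive requests).** *Let each $\theta_t$ depend arbitrarily on the past transcript and on independent randomness. Let $p_t$ be densities determined by $H_t$. Suppose that, for a constant $w\ge0$, almost surely*

$$\sum_{t\in I}p_t\le k|I|+w\quad q\text{-a.e., for every interval }I\subseteq[T]. \tag{9}$$

*Then PoolAuction with $\alpha=0$ satisfies*

$$\mathrm{Val}_T\ge\frac1T\sum_{t=1}^T\mathbb EJ_{\theta_t}(p_t)-\frac{B(k+2w)}M.$$

*The bounds on $S_t$ and $G_T$ in Theorem 2 still hold.*

Condition (9) is the burstiness constraint of Cruz (1991). It covers a clairvoyant competitor on any fixed request sequence. Let that competitor see all requests and draws in advance, receive an integer number $k$ of new draws per request, and serve without reuse from the latest $w$ draws. During $I$ it has access to at most $k|I|+w$ draws, so its marginal policies satisfy Eq. (9).

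**Theorem 7 (Softmax variant).** *Let $0<\beta\le B$ and $M\ge1$, with i.i.d. requests. The rule of Section 4.4 has $\mathbb ES_t\le4M+1$ and $G_T\le T+4M$. For every plan of load $1$,*

$$\mathrm{Val}_T\ge J(p)-\Big(3+\tfrac14\log M\Big)\frac{B\,\Gamma(p)}M.$$

### 5.3 Pool Size Lower Bound

**Theorem 8 (Lower bounds).** *The following hold for every $T$, even if the server knows the instance.*

1. *Let $m\ge1$ be an integer and $1<\Gamma\le2m+1$. There is an instance with an unconstrained optimal plan of load $1$ and coverage at most $\Gamma$, on which every server of mean pool size at most $m$ has*
$$V(1)-\mathrm{Val}_T\ge\frac{(\Gamma-1)\big(B-2\beta\log(2m)\big)}{4m},$$
*however many responses it generates.*
2. *On the $N$-label instance, every server of mean pool size at most $m$ has*
$$\frac1T\sum_{t=1}^T\mathbb P(Y_t\ne\theta_t)+\Big(\frac{G_T}T-1\Big)\ge\frac{N-1}{8(2m+N)}.$$

At $\beta=0$, part 1 matches Theorem 2 within a factor tending to $4$ as $\Gamma$ and $m$ grow. It matches within a constant whenever $\Gamma\ge2$ and $\beta\le B/(4\log(2m))$. Part 2 shows that, at one generation per request, the loss can decay as slowly as $1/m$ on a fixed instance with bounded density ratios.

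## 6 Conclusion

For bounded scores and i.i.d. requests, a generation budget limits test-time alignment only through the population average of the served policies. The second moments of the individual policies control the pool size. Prices that fall with age approach the resulting frontier without a model of the population.

The guarantees are averages over requests for a recurring prompt, and they do not protect each individual preference. We count generations and stored responses, while each request still scores the pool. The optimal dependence on $M$ at fixed $\beta>0$, beyond the range of Theorem 8, remains open.

## A The Law of the Pool

The first lemma is a standard property of Poisson races.

**Lemma 9 (Removing the winner).** *Let $\Pi$ be a Poisson process with $\sigma$-finite intensity $\nu$, and let $b$ be a measurable real function. Suppose $\zeta(u)=\nu\{b\ge u\}$ is finite and continuous, with $\zeta(-\infty)=\infty$. Then $b$ almost surely has a unique maximizer $Z$ in $\Pi$. With $U=b(Z)$:*

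1. *$\zeta(U)\sim\mathrm{Exp}(1)$;*
2. *$\mathbb P(Z\in A)=\mathbb E\,\nu(A\cap\{b\ge U\})$;*
3. *given $Z$, the other points are Poisson with intensity $\nu$ restricted to $\{b<U\}$.*

*Proof.* The bids form a Poisson process with atomless intensity of infinite total mass, finite on upper half-lines. The maximum is therefore attained once. It has the continuous distribution function $e^{-\zeta}$, which gives part 1.

The Mecke equation (Last & Penrose, 2017, Chapter 4) states that, for measurable $f\ge0$,

$$\mathbb E\sum_{z\in\Pi}f(z,\Pi\setminus\{z\})=\int\mathbb Ef(z,\Pi)\,\nu(dz).$$

Apply it to $f$ times the indicator that all other points bid less than $b(z)$. Independence on disjoint sets gives

$$\mathbb Ef(Z,\Pi\setminus\{Z\})=\int e^{-\zeta(b(z))}\,\mathbb Ef\big(z,\Pi\cap\{b<b(z)\}\big)\,\nu(dz).$$

This proves part 3. Part 2 follows by Fubini's theorem, since $e^{-\zeta(b(z))}=\mathbb P(U\le b(z))$. ∎

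Write $\lambda_t^+=\lambda_t+\Delta_t$.

**Lemma 10 (Oscillation).** *For any real numbers $u_t$, Eq. (5) gives $\operatorname{osc}\lambda_t\le B$ and $\operatorname{osc}\lambda_t^+\le B$.*

*Proof.* Assume $\operatorname{osc}\lambda_t\le B$ and drop the index $t$. Suppose $\lambda^+(y)-\lambda^+(y')>B$. Then $\Delta(y)>\Delta(y')\ge0$. Since $g(h)-h$ is nondecreasing,

$$r(y)-\lambda^+(y)-u=g(\Delta(y))-\Delta(y)\ge g(\Delta(y'))-\Delta(y')\ge r(y')-\lambda^+(y')-u.$$

Hence $\lambda^+(y)-\lambda^+(y')\le r(y)-r(y')\le B$, a contradiction. The map $z\mapsto(z-\eta k)_+$ does not increase oscillation, so induction completes the proof. ∎

Let $\mathcal F_t$ be generated by $H_t$ and the prices of the first $t-1$ served responses. It determines $\lambda_t$. The next lemma allows the adaptive requests of Theorem 6.

**Lemma 11 (State of the pool).** *Given $\mathcal F_t$, the live pairs $(X_i,x_{t,i})$, generated or not, form a Poisson process with intensity $q(dy)\,dx/\eta$ on $\{x>\lambda_t(y)\}$. Given $\mathcal F_t$, the variable $\xi_t=\langle\Delta_t\rangle/\eta$ is $\mathrm{Exp}(1)$, and $Y_t$ has density*

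$$\widetilde p_t=\mathbb E[\Delta_t\mid\mathcal F_t]/\eta.$$

*Proof.* First consider the ideal rule in which all live indices bid. The description of the live pairs holds at $t=1$. Assume it at time $t$.

A live point $(y,x)$ bids at least $u$ exactly when

$$0<x-\lambda_t(y)\le D(r_{\theta_t}(y)-\lambda_t(y)-u).$$

Thus $\zeta(u)=\langle D(r_{\theta_t}-\lambda_t-u)\rangle/\eta$. Since $r_{\theta_t}-\lambda_t$ is bounded, Lemma 9 applies. Its first two parts give the laws of $\xi_t$ and $Y_t$.

By its third part, the remaining points are Poisson on $\{x>\lambda_t^+(y)\}$. Lowering prices by $\eta k$ and deleting nonpositive prices leaves a Poisson process on $\{x>\lambda_{t+1}(y)\}$. The next request reveals nothing further about this process, so the induction continues.

It remains to show that the ideal winner has been generated. Let $(y_0,x_0)$ be the cheapest live point. By Lemma 10, the winner's price is

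$$\lambda_t^+(Y_t)\le\lambda_t^+(y_0)+B\le x_0+B.$$

It is therefore in the pool, and Algorithm 1 coincides with the ideal rule. ∎

Since $\xi_t$ is $\mathcal F_{t+1}$-measurable, the $\xi_t$ are i.i.d. Also $\sup\lambda_t^+\le B+\eta\sum_{j\le t}\xi_j$. Hence all moments of the floors used below are finite.

## B Proofs of the Upper Bounds

### B.1 One Request Is One Proximal Step

**Lemma 12.** *For every $\mathcal F_t$-measurable density $p$ with $\|p\|<\infty$,*

$$J_{\theta_t}(\widetilde p_t)-\alpha\|\widetilde p_t\|^2\ge J_{\theta_t}(p)-(\eta+2\alpha)\|p\|^2-\langle\lambda_t,p\rangle+\frac{\mathbb E[\|\lambda_t^+\|^2\mid\mathcal F_t]-\|\lambda_t\|^2}{2\eta}.$$

*Proof.* Condition on $\mathcal F_t$ and drop the indices. Almost surely $\xi>0$, so $P=\Delta/(\eta\xi)$ is a random probability density. We claim that $P$ maximizes

$$p'\mapsto J(p')-\langle\lambda+(1+a)\Delta,\,p'\rangle$$

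over densities.

If $\beta>0$, Eq. (5) says $r-\lambda-(1+a)\Delta=u+\beta\log\Delta$. The displayed functional then equals a constant minus $\beta D_{\rm KL}(p'\|P)$. If $\beta=0$, then $r-\lambda-(1+a)\Delta\le u$, with equality wherever $P>0$. The claim follows in both cases.

Compare $P$ with $p$ and multiply by $\xi$:

$$\xi J(P)\ge\xi\big(J(p)-\langle\lambda,p\rangle\big)-(1+a)\xi\langle\Delta,p\rangle+\frac{\langle\lambda,\Delta\rangle+(1+a)\|\Delta\|^2}\eta.$$

Now use $\xi\langle\Delta,p\rangle\le\|\Delta\|^2/(2\eta)+\eta\xi^2\|p\|^2/2$ to obtain

$$\xi J(P)-\frac{a\|\Delta\|^2}{2\eta}\ge\xi\big(J(p)-\langle\lambda,p\rangle\big)-\frac{(1+a)\eta\xi^2}2\|p\|^2+\frac{\|\lambda+\Delta\|^2-\|\lambda\|^2}{2\eta}.$$

Take expectations, using $\mathbb E\xi=1$, $\mathbb E\xi^2=2$ and $\widetilde p=\mathbb E[\xi P]$. Jensen's inequality under the $\xi$-weighted law gives $J(\widetilde p)\ge\mathbb E[\xi J(P)]$. Under the original law it gives $\mathbb E\|\Delta\|^2\ge\eta^2\|\widetilde p\|^2$. Substituting $a\eta=2\alpha$ finishes the proof. ∎

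For $a=0$, the claim in this proof says that $\lambda^+$ is the proximal step of size $\eta\xi$ from $\lambda$, in $L^2(q)$, for the convex function $\lambda'\mapsto\sup_p\{J_\theta(p)-\langle\lambda',p\rangle\}$.

### B.2 Summing over Requests

Eq. (5) gives $(\lambda_t^+)^2\ge\lambda_{t+1}^2+2\eta k\lambda_{t+1}$ pointwise. Since $\lambda_1=0$ and $\lambda_{T+1}\ge0$,

$$\sum_{t=1}^T\frac{\|\lambda_t^+\|^2-\|\lambda_t\|^2}{2\eta}\ge k\sum_{t=1}^T\langle\lambda_t\rangle.$$

The density of $\widehat\pi_t$ is $\mathbb E[\widetilde p_t\mid H_t]$, and $J_\theta-\alpha\|\cdot\|^2$ is concave. So for any $H_t$-measurable densities $p_t$ with $\mathbb E\|p_t\|^2<\infty$, Lemma 12 yields

$$T(\mathrm{Val}_T-\alpha\widehat\Gamma_T)\ge\sum_{t=1}^T\mathbb E\big[J_{\theta_t}(p_t)-(\eta+2\alpha)\|p_t\|^2\big]-\mathbb E\sum_{t=1}^T\langle\lambda_t,p_t-k\rangle. \tag{10}$$

*Proof of Theorem 2.* **Value.** We may assume $\Gamma(p)<\infty$. Take $p_t=p_{\theta_t}$ in Eq. (10). The floor $\lambda_t\ge0$ is independent of $\theta_t$, and $\mathbb E_\mu p_\theta\le k$. Hence $\mathbb E\langle\lambda_t,p_t-k\rangle\le0$, which proves Eq. (7).

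**Pool size.** The lowest live level $x_i$ never decreases with $t$. All stored responses therefore have prices within $B$ of the lowest live price. By Lemma 11, the live prices are conditionally Poisson with rate at most $1/\eta$. Given the lowest one, the number in the next interval of length $B$ is Poisson with mean at most $M$.

**Generations.** The expected number of indices that expire after request $t$ is $e_t=\mathbb E\langle(\eta k-\lambda_t^+)_+\rangle/\eta$. The identity

$$\lambda_{t+1}=\lambda_t+\Delta_t-\eta k+(\eta k-\lambda_t^+)_+$$

gives $\sum_{t<T}e_t=(k-1)(T-1)+\mathbb E\langle\lambda_T\rangle/\eta$. When request $T$ arrives, every generated response has been served, has expired, or is stored. Therefore

$$G_T\le(T-1)+\sum_{t<T}e_t+(M+1)\le kT+M+\mathbb E\langle\lambda_T\rangle/\eta.$$

Let $t_0\le T$ be the last time with $\inf\lambda_{t_0}=0$. Lemma 10 gives $\langle\lambda_{t_0}\rangle\le B$. The positive part in Eq. (5) is inactive in forming $\lambda_{t_0+1},\dots,\lambda_T$. Since $k\ge1$,

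$$\langle\lambda_T\rangle\le B+\eta\max_{1\le j\le T}\sum_{t=j}^{T-1}(\xi_t-1).$$

Time reversal and Doob's $L^2$ inequality bound the expected maximum by $2\sqrt T$. This proves Eq. (8). Neither cost bound used independence of the requests. ∎

*Proof of Theorem 6.* Fix $y$. For each $z>0$, split $\{t\le T:\lambda_t(y)>z\}$ into its $n(z)$ maximal intervals. By Eq. (9),

$$\sum_t\lambda_t(y)\big(p_t(y)-k\big)=\int_0^\infty\sum_{t:\lambda_t(y)>z}\big(p_t(y)-k\big)\,dz\le w\int_0^\infty n(z)\,dz.$$

Since $\lambda_1=0$, each interval begins with an upcrossing of $z$. The last integral is thus

$$\sum_{t<T}\big(\lambda_{t+1}(y)-\lambda_t(y)\big)_+\le\sum_{t<T}\Delta_t(y).$$

As $\mathbb E\langle\Delta_t\rangle=\eta$, the final expectation in Eq. (10) is at most $w\eta T$. Taking $|I|=1$ in Eq. (9) gives $\|p_t\|^2\le k+w$. Substitute both bounds into Eq. (10). ∎

*Proof of Corollary 4.* Apply Eq. (7) to $p^\star$ and use

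$$J_\theta(\pi_\theta^\star)-J_\theta(\pi)=\beta D_{\rm KL}(\pi\|\pi^\star_\theta).$$

If $q=\mathbb E_\mu\pi_\theta^\star$, then $L(p^\star)=1$. Any two values of $d\pi^\star_\theta/d\pi_0$ have ratio at most $e^{B_0/\beta}$, and averaging over $\theta$ preserves this property. Hence $\operatorname{osc}\big(\beta\log(d\pi_0/dq)\big)\le B_0$. ∎

*Proof of Corollary 5.* Write $e_\theta=s_\theta-s_\theta^\circ$. Every density $p'$ satisfies

$$|\langle e_\theta,p'\rangle|\le\alpha\|p'\|^2+\|e_\theta\|^2/(4\alpha).$$

Passing to the true scores therefore lowers the server's value by at most $\alpha\widehat\Gamma_T+\sigma^2/(4\alpha)$. By Cauchy–Schwarz, it raises the comparator's value by at most $\sigma\sqrt\Gamma$. Combine these bounds with Eq. (7), and note that $2\alpha\Gamma+\sigma^2/(4\alpha)=\sqrt2\,\sigma\sqrt\Gamma$. ∎

## C Proofs for the Frontier

*Proof of Proposition 1.* Let $X_1,X_2,\dots$ be the i.i.d. draws in order of generation, independent of the requests. Let $Q$ be the average over $t\le T$ of the laws of $(\theta_t,Y_t)$. Each $Y_t$ is one of the $X_i$, and each pair $(\theta_t,X_i)$ has law $\mu\otimes q$. Hence $Q\ll\mu\otimes q$, and its density is a plan $p$. Concavity of $J_\theta$ gives $J(p)\ge\mathrm{Val}_T$.

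The event that draw $i$ is made by request $T$ is independent of $X_i$. Since each draw is served at most once,

$$\sum_{t\le T}\mathbb P(Y_t\in A)\le\sum_i\mathbb P(\text{draw }i\text{ is made})\,q(A)=G_T\,q(A).$$

Thus $L(p)\le G_T/T$.

Finally, let $n$ be the $q$-density of the expected counting measure of the pool, averaged over $t$. Then $\langle n\rangle=m$. The request is independent of the pool, and the served response belongs to the pool, so $p_\theta\le n$ almost everywhere. Therefore $\Gamma(p)\le\langle n,\mathbb E_\mu p_\theta\rangle\le mG_T/T$. ∎

**Lemma 13.** *The function $V$ is right-continuous on $[1,\infty)$. The supremum in Eq. (3) is unchanged if restricted to bounded plans.*

*Proof.* Let $p$ have finite value and load at most $k'\ge k$. For $K\ge1$, put

$$c=k/k',\qquad f_\theta=\min(cp_\theta,K),\qquad d_\theta=1-\langle f_\theta\rangle,\qquad d=\mathbb E_\mu d_\theta.$$

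If $d=0$, then $p=f$ is already bounded with load at most $k$. Otherwise define

$$\rho=\frac{k-\mathbb E_\mu f_\theta}{k-1+d},\qquad p'_\theta=f_\theta+d_\theta\rho.$$

The function $\rho$ is a density bounded by $k/(k-1+d)\le1/d$. The plan $p'$ is bounded, and it has load at most $k$ because $d\le k-1+d$.

Since $z\log z$ increases for $z\ge1$,

$$\langle f_\theta\log f_\theta\rangle\le\langle cp_\theta\log(cp_\theta)\rangle\le\langle p_\theta\log p_\theta\rangle.$$

Convexity and the inequality $-(1-z)\log(1-z)\le z$ then give

$$\langle p'_\theta\log p'_\theta\rangle\le\langle p_\theta\log p_\theta\rangle+d_\theta+d_\theta\log(1/d).$$

The expected score falls by at most $Bd_\theta$. Hence $J(p')\ge J(p)-\omega(d)$, where $\omega(d)=d\,(B+\beta+\beta\log(1/d))$ and $\omega(0)=0$.

As $K\to\infty$ we have $d\to1-c$. Taking $k'=k$ proves the second claim. In general we obtain $V(k)\le V(k')\le V(k)+\omega(1-k/k')$, which proves the first. ∎

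*Proof of Corollary 3.* Proposition 1 and right-continuity give the upper bound in part 1. Theorem 2 applied to bounded plans gives the matching lower bound. Part 2 is Eq. (7). For part 3, apply Eq. (7) to the plan supplied by Proposition 1. ∎

## D Proof of Theorem 7

**State.** Let $u_t$ be the winning value of the bid $\kappa_{t,i}+r_{\theta_t}(X_i)$. Define $\Lambda_1=0$ and

$$e^{\Lambda_{t+1}/\beta}=e^{\Lambda_t/\beta}+e^{(r_{\theta_t}-u_t)/\beta}.$$

A point $(y,x)$ bids below $u$ with probability $\exp(-e^{(r_{\theta_t}(y)-u-x)/\beta})$. Apply Lemma 9 inductively, with the Gumbel variables as marks. Its hypotheses are checked in the next paragraph. Given $H_t$ and the earlier winning bids, the unserved pairs $(X_i,x_i)$ are Poisson with intensity

$$\exp\big(-e^{(\Lambda_t(y)-x)/\beta}\big)\,q(dy)\,dx/\eta. \tag{11}$$

Condition on this information and drop $t$. Put $\Lambda^u=\beta\log(e^{\Lambda/\beta}+e^{(r-u)/\beta})$. Integrating the difference of two shifted Gumbel distribution functions shows that the responses bidding at least $u$ have intensity $(\Lambda^u-\Lambda)\,dq/\eta$. Thus $\zeta(u)=\langle\Lambda^u-\Lambda\rangle/\eta$, a smooth decreasing bijection from $\mathbb R$ onto $(0,\infty)$.

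Reparametrize by $v=\zeta(u)$ and write $\Lambda(v)$. Differentiation gives

$$\Lambda'(v)=\eta P_v,\qquad P_v=\frac{e^{(r-\Lambda(v))/\beta}}{\langle e^{(r-\Lambda(v))/\beta}\rangle}.$$

By Lemma 9, the next state is $\Lambda(\xi)$ with $\xi\sim\mathrm{Exp}(1)$. The served density is

$$\widetilde p=\mathbb E[\Lambda(\xi)-\Lambda]/\eta=\int_0^\infty e^{-v}P_v\,dv.$$

Each $e^{\Lambda(v)/\beta}$ is a positive combination of $1$ and functions $e^{r_\theta/\beta}$, so $\operatorname{osc}\Lambda(v)\le B$.

**One request.** Let $F(v)=\beta\log\langle e^{(r-\Lambda(v))/\beta}\rangle$. This is the maximum of $J(p')-\langle\Lambda(v),p'\rangle$ over densities, attained at $P_v$. Its derivative is $F'(v)=-\eta\|P_v\|^2$. By concavity,

$$J(\widetilde p)\ge\int_0^\infty e^{-v}\big(F(v)+\langle\Lambda(v),P_v\rangle\big)dv=\int_0^\infty e^{-v}F(v)\,dv+\frac{\mathbb E\|\Lambda(\xi)\|^2-\|\Lambda\|^2}{2\eta}.$$

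Integrate by parts using $(ve^{-v})'=(1-v)e^{-v}$, and then use $F(v)\ge J(p)-\langle\Lambda(v),p\rangle$. For any density $p$ with $\|p\|<\infty$, this gives

$$\begin{aligned}\int_0^\infty e^{-v}F\,dv&=\int_0^\infty ve^{-v}\big(F+\eta\|P_v\|^2\big)dv\\&\ge J(p)-\langle\Lambda,p\rangle-\eta\int_0^\infty e^{-v}\big((1+v)\langle P_v,p\rangle-v\|P_v\|^2\big)dv.\end{aligned}$$

We bound the subtracted term by splitting the integral at $1/M$.

On $[0,1/M]$, the inequality $(1+v)e^{-v}\le1$ bounds the contribution by $\langle\delta,p\rangle$, where $\delta=\Lambda(1/M)-\Lambda\ge0$. Here $\langle\delta\rangle=\eta/M$ and $\sup\delta\le2B+\eta/M\le3B$. Thus $\|\delta\|^2\le3\eta^2$. Since $\|p\|\ge1$, the contribution is at most $2\eta\|p\|^2$.

On $[1/M,\infty)$, completing the square bounds the contribution by

$$\eta\|p\|^2\int_{1/M}^\infty\frac{(1+v)^2}{4v}e^{-v}\,dv\le\eta\|p\|^2\big(1+\tfrac14\log M\big).$$

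**Summation.** Take $p=p_{\theta_t}$ from a plan of load $1$, so that $\mathbb E_\mu p_\theta=1$ almost everywhere. Then $\mathbb E\langle\Lambda_t,p_{\theta_t}\rangle=\mathbb E\langle\Lambda_t\rangle=\eta(t-1)$. The terms involving the state sum to

$$\frac{\mathbb E\|\Lambda_{T+1}\|^2}{2\eta}-\sum_{t=1}^T\eta(t-1)\ge\frac{\eta T^2}2-\frac{\eta T(T-1)}2\ge0.$$

By concavity, conditioning only on $H_t$ cannot lower the value. This proves the value bound.

**Costs.** Condition on the requests, winners and winning bids through time $t$. An unserved point that was generated before request $j\le t$ through its key at time $j$ has $\kappa_{j,i}\ge u_j-2B$. Every stored point other than the current winner is of this kind for some $j$.

Given survival, the keys of a point are independent, each conditioned to lie below a threshold. At level $x$, the event $\kappa_{j,i}\ge u_j-2B$ therefore has probability at most $e^{(2B-u_j-x)/\beta}$. Also $\sum_{j\le t}e^{-u_j/\beta}\le e^{\Lambda_{t+1}(y)/\beta}$, because $r\ge0$.

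Use Eq. (11) at time $t+1$, substitute $z=x-\Lambda_{t+1}(y)$, and add the winner:

$$\mathbb ES_t\le1+\frac1\eta\int_{\mathbb R}\exp(-e^{-z/\beta})\min\{1,e^{(2B-z)/\beta}\}\,dz\le1+\frac{2B+2\beta}\eta\le1+4M.$$

Nothing is discarded, so $G_T=T-1+\mathbb ES_T\le T+4M$. ∎

## E Proof of Theorem 8

**Part 1.** Let $q=\pi_0$ be uniform on $[2m]$, and put $\rho=(\Gamma-1)/(2m)$. With probability $\rho$, a request has a uniform label $j$ and score $B\mathbf 1\{y=j\}$. Otherwise its score is zero.

Take the unconstrained optimal plan that serves $q$ to the zero-score requests. It has load $1$ by symmetry, and its coverage is at most $1-\rho+2m\rho\le\Gamma$. Serving each labeled request its own label shows that $V(1)\ge\rho\,(B-\beta\log(2m))$.

The label is independent of the pool, so it is present with probability at most $\mathbb ES_t/(2m)$. The KL penalty is nonnegative, hence $\mathrm{Val}_T\le\rho B/2$. Subtracting proves part 1.

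**Part 2.** We may assume $G_T<\infty$. Put $K=2(2m/N+1)$. Let $\phi$ satisfy $\phi(0)=\phi'(0)=0$ and $\phi''(z)=(1-|z|/K)_+$. Then $\phi$ is convex and $|\phi'|\le K/2$. For a vector $I\in\mathbb Z^N$ of label counts, define

$$Z_j=I_j-\frac1N\sum_\ell I_\ell,\qquad \Phi(I)=\sum_j\phi(Z_j).$$

We follow $\Phi$ through the server's operations, splitting each service into two steps.

- A generation adds a conditionally centered vector to $Z$. By convexity it does not decrease $\Phi$ in expectation.
- A discard changes $Z$ by at most $2$ in $\ell_1$ norm, so it lowers $\Phi$ by at most $K$.
- A service first subtracts one from $I_{\theta_t}$, even if that count is zero.
- If $Y_t\ne\theta_t$, the service then restores that unit and subtracts one from $I_{Y_t}$. This lowers $\Phi$ by at most $K$.

In the first step of a service, each $Z_j$ receives a centered increment of absolute value at most $1$ and variance $(N-1)/N^2$. Just before it, $\sum_j|Z_j|\le2S_t$. By Taylor's theorem, the expected increase of $\Phi$ is at least

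$$\frac{N-1}{2N^2}\,\mathbb E\sum_j\Big(1-\frac{|Z_j|+1}K\Big)\ge\frac{N-1}{2N}\Big(1-\frac{2\,\mathbb ES_t/N+1}K\Big).$$

The average of this bound over $t$ is at least $(N-1)/(4N)$.

Discard the remaining pool after request $T$. Then $\Phi$ starts and ends at zero, and the expected number of discards is $G_T-T$. The increments are bounded and their expected number is finite, so we may sum their expectations:

$$\frac{T(N-1)}{4N}\le K\Big(\sum_{t=1}^T\mathbb P(Y_t\ne\theta_t)+G_T-T\Big).$$

Since $4NK=8(2m+N)$, part 2 follows. ∎
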